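\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Ld}{L_{\mathrm{d}}}
\newcommand{\Rd}{R_{\mathrm{d}}}
\newcommand{\sF}{\sigma_{\mathrm{F}}}
\newcommand{\ch}{c_{\mathrm{h}}}
\newcommand{\ei}{\epsilon_{\mathrm{in}}}
\newcommand{\eo}{\epsilon_{\mathrm{out}}}

\title{Elementary rate analysis of inexact dual gradient methods:\\
A proof without smoothness of the dual function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the rates
obtained by Necoara and Nedelcu for the inexact dual gradient and dual
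fast gradient methods. We recover all their estimates on dual
suboptimality, feasibility violation and primal suboptimality, for the
same algorithms, under weaker assumptions and with the same or smaller
constants. The inner error is handled by evaluating the Lagrangian at
one midpoint, so the dual function is never differentiated. For both
methods the estimates then follow by telescoping the squared norm of a
multiplier and completing one square. No result on inexact oracles or
estimate sequences is invoked.
\end{abstract}

\section{Introduction}

Dual decomposition is a standard way of handling coupling constraints
in model predictive control and network optimization. The constraints
are priced by multipliers, an inner solver minimizes the Lagrangian,
and an outer first order method adjusts the prices. Since both loops
stop after finitely many steps, one needs to know how far the output
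is from being optimal and feasible. Such bounds are given in
\cite{NedOzd} for the dual subgradient method and in \cite{NecSuy} for
a fast gradient method with exact inner solutions. Necoara and Nedelcu
\cite{NecNed} treat inexact inner solutions, for a strongly convex
cost and nonlinear convex constraints. Their main result
\cite[Theorems 2.4--2.6 and 2.8--2.10]{NecNed} bounds dual
suboptimality, feasibility violation and primal suboptimality by
$\mathcal{O}(1/k)$ for a gradient method and by $\mathcal{O}(1/k^2)$
for a fast gradient method, up to explicit terms in the inner
accuracy.

The proof in \cite{NecNed} has four layers. First, the dual gradient
is shown to be Lipschitz continuous, by implicit differentiation and a
barrier approximation. Second, this property is turned into an inexact
oracle inequality, following Devolder, Glineur and Nesterov
\cite{DevGli}. Third, the estimate sequence theorem for the fast
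method is imported from \cite{DevGli,Nes}. Fourth, the three estimates
are extracted one at a time, with a different feasibility argument for
each method.

Later analyses largely keep this structure. In \cite{NecPatNed} the
same two methods are revisited: the first layer receives a shorter
proof, while the oracle inequality and the fast rate are quoted. For
linear constraints, the exact methods in \cite{CheDvu,NecPat} and the
inexact augmented Lagrangian methods in \cite{NecPatGli} are also
analyzed through a Lipschitz dual gradient. The short proofs of
acceleration in \cite{Tse} take smoothness as their hypothesis. The
work closest to ours is that of Yu and Neely \cite{YuNee}, who derive
the primal estimates for the dual gradient method, with nonsmooth
data, from the \emph{drift} of $\frac12\|\lambda^k\|^2$. They work with
exact inner solutions, noting in a footnote that errors can be
allowed. Their argument concerns the unaccelerated method, and for the
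dual rate they return to smoothness of the dual function. Our aim is
to obtain the whole result of \cite{NecNed} from one drift argument.

\medskip
\emph{Contribution.} We simplify the known proofs in three ways.
\begin{enumerate}
\item The first two layers are replaced by one use of strong convexity
at a midpoint (Lemma~\ref{lem_mid}). Exact inner solutions, Danskin's
theorem, the Lipschitz property of $\nabla d$ and the descent lemma
all drop out.
\item We observe that the drift inequality also holds when the
accumulated gradients are projected only once, as they are in the fast
method. Of the third layer there remains one convex combination, which
is Nesterov's \cite{Nes}.
\item We keep the dual value inside the drift bound. One completed
square then yields the dual and the primal estimates together, for
both methods (Lemma~\ref{lem_drift}).
\end{enumerate}
The inner solver and the control application of \cite{NecNed} are
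separate from this result and are not revisited here.

\medskip
\emph{Paper outline.} Section~\ref{sec_problem} states the problem and
Section~\ref{sec_frame} proves the two lemmas. We apply them to the
gradient method in Section~\ref{sec_idg} and to the fast gradient
method in Section~\ref{sec_idfg}.

\medskip
\emph{Notation:} Inner products and norms are Euclidean, inequalities
between vectors are componentwise, and $[y]_+$ is the componentwise
positive part of $y$, that is, its projection onto $\R^p_+$. Note that
$y\le[y]_+$ and $\|[y]_+\|^2=\langle[y]_+,y\rangle$.

\subsection{Problem formulation}\label{sec_problem}

Let $U\subseteq\R^n$ be closed and convex, and let $F:\R^n\to\R$ and
the components of $h:\R^n\to\R^p$ be convex. We study the problem
\begin{equation}\label{primal}
F^*=\min_{u\in U}\{F(u):\ h(u)\le0\},
\end{equation}
assumed feasible. For $\lambda\ge0$ its Lagrangian and dual function
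are
\[
\Lag(u,\lambda)=F(u)+\langle\lambda,h(u)\rangle,\qquad
d(\lambda)=\min_{u\in U}\Lag(u,\lambda).
\]
By its definition, $d$ is concave and $d\le F^*$ on $\R^p_+$. Two
assumptions are in force throughout.

\begin{assumption}\label{as_data}
The function $F$ is $\sF$-strongly convex, and
$\|h(u)-h(u')\|\le\ch\|u-u'\|$ for all $u,u'\in U$, where
$\sF,\ch>0$.
\end{assumption}

\begin{assumption}\label{as_mult}
There is a multiplier $\lambda^*\ge0$ with $d(\lambda^*)=F^*$.
\end{assumption}

Both follow from the hypotheses of \cite{NecNed}. The Jacobian bound
$\|\nabla h\|_F\le\ch$ assumed there gives our Lipschitz condition by
integration along segments, and the Slater condition serves there to
provide $\lambda^*$. We need neither differentiability of $F$ and $h$
nor compactness of $U$. Given a starting point $\lambda^0\ge0$, we use
the same constants as \cite{NecNed}:
\[
\Ld=\frac{\ch^2}{\sF},\qquad \Rd=\|\lambda^*-\lambda^0\|.
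\]

\section{Analyzing inexact dual methods using the multiplier drift}

\subsection{A common framework for the two methods}\label{sec_frame}

For a multiplier $\lambda\ge0$ and an accuracy $\ei\ge0$, the inner
solver may return any point $\bar u$ with
\begin{equation}\label{inner}
\bar u\in U,\qquad \Lag(\bar u,\lambda)\le d(\lambda)+\frac{\ei}{2}.
\end{equation}
The criterion of \cite{NecNed} has $\ei/3$ in place of $\ei/2$, so it
implies \eqref{inner}. Our first lemma says that $\bar u$ remains a
good inner solution for nearby multipliers.

\begin{lemma}\label{lem_mid}
If $\lambda\ge0$ and $\bar u$ satisfies \eqref{inner}, then
\begin{equation}\label{model}
\Lag(\bar u,\mu)-\Ld\|\mu-\lambda\|^2\le d(\mu)+\ei
\qquad\forall\mu\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $u\in U$ and $r=\|u-\bar u\|$. Since $\Lag(\cdot,\lambda)$ is
$\sF$-strongly convex,
\[
\Lag(\bar u,\lambda)-\frac{\ei}{2}
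\le\Lag\Big(\frac{u+\bar u}{2},\lambda\Big)
\le\frac{\Lag(u,\lambda)+\Lag(\bar u,\lambda)}{2}-\frac{\sF}{8}r^2,
\]
so $\Lag(\bar u,\lambda)-\Lag(u,\lambda)\le\ei-\frac{\sF}{4}r^2$.
Replacing $\lambda$ by $\mu$ changes this difference by
\[
\langle\mu-\lambda,h(\bar u)-h(u)\rangle\le\ch r\|\mu-\lambda\|
\le\frac{\sF}{4}r^2+\Ld\|\mu-\lambda\|^2.
\]
Hence $\Lag(\bar u,\mu)-\Ld\|\mu-\lambda\|^2\le\Lag(u,\mu)+\ei$, and
we minimize over $u\in U$.
\end{proof}

\begin{remark}
Inequality \eqref{model} is the oracle inequality of \cite{DevGli} and
\cite[Lemma~2.2]{NecNed}. Testing an approximate minimizer at an
intermediate point is a familiar device (see e.g.\
\cite[Appendix~B.4]{Gla}), and the second half of the proof parallels
the exact computation in \cite[Lemma~4]{YuNee}. The tolerance $\ei/2$,
which \cite{NecNed} allows only for affine $h$, cannot be enlarged in
the lemma. Indeed, for $U=\R$, $F(u)=u^2/2$, $h(u)=u$, $\lambda=0$ and
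$\bar u=\mu=t>0$, both \eqref{inner} and \eqref{model} read
$t^2\le\ei$.
\end{remark}

Both methods produce points $\bar u^j\in U$ and attach weights
$\alpha_j>0$ to them. We write
\begin{equation}\label{avg}
S_k=\sum_{j=0}^k\alpha_j,\qquad
\hat u^k=\frac1{S_k}\sum_{j=0}^k\alpha_j\bar u^j.
\end{equation}
Both also accumulate the constraint values in a multiplier $z^j$, with
$z^0=\lambda^0$. The gradient method uses rule (a) below and the fast
method uses rule (b):
\begin{equation}\label{rules}
\text{(a)}\quad z^{j+1}=\big[z^j+\alpha_jh(\bar u^j)\big]_+,\qquad
\text{(b)}\quad
z^{j+1}=\Big[\lambda^0+\sum_{s=0}^j\alpha_sh(\bar u^s)\Big]_+.
\end{equation}
The next lemma reduces all the estimates to one inequality.

\begin{lemma}\label{lem_drift}
Let $(z^j)_{j\ge0}$ follow rule {\rm(a)} or rule {\rm(b)}. Suppose
that, for some $k\ge0$, $\hat\lambda\ge0$ and $\eta\ge0$,
\begin{equation}\label{key}
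\sum_{j=0}^k\Big(\alpha_j\Lag(\bar u^j,z^{j+1})
-\frac12\|z^{j+1}-z^j\|^2\Big)\le S_k\big(d(\hat\lambda)+\eta\big).
\end{equation}
Then, with $v=2\Rd/S_k+\sqrt{2\eta/S_k}$, we have:
\begin{gather*}
F^*-d(\hat\lambda)\le\frac{\Rd^2}{2S_k}+\eta,\qquad
\|[h(\hat u^k)]_+\|\le v,\\
-\|\lambda^*\|\,v\le F(\hat u^k)-F^*\le\frac{\|\lambda^0\|^2}{2S_k}+\eta.
\end{gather*}
\end{lemma}

\begin{proof}
Under either rule $z^{j+1}=[x+\alpha_jh(\bar u^j)]_+$ for some
$x\le z^j$: take $x=z^j$ in (a) and
$x=\lambda^0+\sum_{s<j}\alpha_sh(\bar u^s)$ in (b). Thus
\[
\|z^{j+1}\|^2=\langle z^{j+1},x+\alpha_jh(\bar u^j)\rangle
\le\langle z^{j+1},z^j+\alpha_jh(\bar u^j)\rangle,
\]
which rearranges to the drift inequality
\begin{equation}\label{drift}
\frac12\|z^{j+1}\|^2-\frac12\|z^j\|^2
\le\alpha_j\langle z^{j+1},h(\bar u^j)\rangle-\frac12\|z^{j+1}-z^j\|^2.
\end{equation}
Add $\alpha_jF(\bar u^j)$ to both sides, sum over $j$ and put
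$z=z^{k+1}$. By convexity of $F$ and \eqref{key},
\begin{equation}\label{cost}
S_kF(\hat u^k)+\frac12\|z\|^2-\frac12\|\lambda^0\|^2
\le S_k\big(d(\hat\lambda)+\eta\big).
\end{equation}
As $d(\hat\lambda)\le F^*$, this gives the upper bound on
$F(\hat u^k)-F^*$.

Since $[y]_+\ge y$, both rules give
$z\ge\lambda^0+\sum_{j=0}^k\alpha_jh(\bar u^j)$. Using convexity of
$h$, and then $F^*\le\Lag(\hat u^k,\lambda^*)$, we get
\begin{equation}\label{constr}
S_kh(\hat u^k)\le z-\lambda^0,\qquad
S_k\big(F^*-F(\hat u^k)\big)\le\langle\lambda^*,z-\lambda^0\rangle.
\end{equation}
Add the second inequality to \eqref{cost} and complete the square:
\[
S_k\big(F^*-d(\hat\lambda)\big)+\frac12\|z-\lambda^*\|^2
\le\frac12\Rd^2+S_k\eta.
\]
Both terms on the left are nonnegative. The first gives the dual
estimate. The second gives
$\|z-\lambda^0\|\le\Rd+\sqrt{\Rd^2+2S_k\eta}\le S_kv$, which turns
\eqref{constr} into the two remaining estimates.
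\end{proof}

For rule (a), relation \eqref{drift} is the identity in
\cite[Lemma~3]{YuNee}, and bounding the violation by the multiplier
goes back at least to \cite{NedOzd}. A related passage from a single
gap inequality to primal estimates appears in
\cite[Lemma~3.4]{TraNec}.

\subsection{Rate of the inexact dual gradient method}\label{sec_idg}

Fix $\underline L\ge\Ld$ and step sizes
$\alpha_k\in\big[\frac1{2\underline L},\frac1{2\Ld}\big]$. The first
method of \cite{NecNed} is:

\begin{center}
\fbox{\parbox{0.8\textwidth}{
\centerline{\textbf{Algorithm (IDG)}}
\smallskip
Start from $\lambda^0\ge0$ and repeat for $k=0,1,\dots$
\begin{enumerate}
\item Find $\bar u^k$ satisfying \eqref{inner} for $\lambda=\lambda^k$.
\item $\lambda^{k+1}=[\lambda^k+\alpha_kh(\bar u^k)]_+$.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{th_idg}
Under Assumptions \ref{as_data} and \ref{as_mult}, run {\bf(IDG)},
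define $\hat u^k$ by \eqref{avg} and let
$\hat\lambda^k=\frac1{S_k}\sum_{j=0}^k\alpha_j\lambda^{j+1}$. Then, for
every $k\ge0$:
\begin{gather*}
F^*-d(\hat\lambda^k)\le\frac{\underline L\Rd^2}{k+1}+\ei,\\
\|[h(\hat u^k)]_+\|\le v(k,\ei):=
\frac{4\underline L\Rd}{k+1}+2\sqrt{\frac{\underline L\ei}{k+1}},\\
-\|\lambda^*\|\,v(k,\ei)\le F(\hat u^k)-F^*
\le\frac{\underline L\|\lambda^0\|^2}{k+1}+\ei.
\end{gather*}
\end{theorem}

\begin{proof}
The sequence $z^j=\lambda^j$ follows rule (a). Since
$\alpha_j\Ld\le\frac12$, Lemma~\ref{lem_mid} gives
\[
\alpha_j\Lag(\bar u^j,\lambda^{j+1})-\frac12\|\lambda^{j+1}-\lambda^j\|^2
\le\alpha_j\big(d(\lambda^{j+1})+\ei\big).
\]
Summing and using concavity of $d$, we obtain \eqref{key} with
$\hat\lambda=\hat\lambda^k$ and $\eta=\ei$. Now apply
Lemma~\ref{lem_drift} and $S_k\ge(k+1)/(2\underline L)$.
\end{proof}

This contains Theorems 2.4--2.6 of \cite{NecNed}. The bounds there are
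the same, except that $v(k,\ei)$ has the extra term
$6\underline L\|\lambda^0\|/(k+1)$ and $\|\lambda^*\|$ is replaced by
its upper bound $\Rd+\|\lambda^0\|$. For a constant step size the
extra term was already removed in \cite{NecPatNed}.

The parameter choice of \cite{NecNed} for a target accuracy $\eo>0$
follows by substitution. Let $\lambda^0=0$, $\Rd>0$,
$\underline L=\Ld$, $\ei=\eo$ and $k=\lfloor4\Ld\Rd^2/\eo\rfloor$. Then
\[
F^*-d(\hat\lambda^k)\le\frac54\eo,\qquad
\|[h(\hat u^k)]_+\|\le\frac{2\eo}{\Rd},\qquad
-2\eo\le F(\hat u^k)-F^*\le\eo.
\]

\subsection{Rate of the inexact dual fast gradient method}
\label{sec_idfg}

The second method of \cite{NecNed} applies the scheme of
\cite{DevGli,Nes} to the dual problem. Its weights are
\[
\alpha_k=\frac{k+1}{4\Ld},\qquad\text{so that}\qquad
S_k=\frac{(k+1)(k+2)}{8\Ld},\qquad
\hat u^k=\sum_{j=0}^k\frac{2(j+1)}{(k+1)(k+2)}\bar u^j.
\]

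\begin{center}
\fbox{\parbox{0.8\textwidth}{
\centerline{\textbf{Algorithm (IDFG)}}
\smallskip
Start from $\lambda^0\ge0$ and repeat for $k=0,1,\dots$
\begin{enumerate}
\item Find $\bar u^k$ satisfying \eqref{inner} for $\lambda=\lambda^k$.
\item $\hat\lambda^k=\big[\lambda^k+\frac1{2\Ld}h(\bar u^k)\big]_+$.
\item $z^{k+1}=\big[\lambda^0+\sum_{s=0}^k\alpha_sh(\bar u^s)\big]_+$.
\item $\lambda^{k+1}=\frac{k+1}{k+3}\hat\lambda^k+\frac2{k+3}z^{k+1}$.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{th_idfg}
Under Assumptions \ref{as_data} and \ref{as_mult}, the iterates of
{\bf(IDFG)} satisfy, for every $k\ge0$:
\begin{gather*}
F^*-d(\hat\lambda^k)\le\frac{4\Ld\Rd^2}{(k+1)(k+2)}+\frac{k+3}{3}\ei,\\
\|[h(\hat u^k)]_+\|\le v(k,\ei):=
\frac{16\Ld\Rd}{(k+1)(k+2)}+\sqrt{\frac{8\Ld\ei}{k+1}},\\
-\|\lambda^*\|\,v(k,\ei)\le F(\hat u^k)-F^*
\le\frac{4\Ld\|\lambda^0\|^2}{(k+1)(k+2)}+\frac{k+3}{3}\ei.
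\end{gather*}
\end{theorem}

\begin{proof}
Put $S_{-1}=0$ and $\hat\lambda^{-1}=z^0=\lambda^0$, so that $(z^j)$
follows rule (b). Fix $j\ge0$. Since $\alpha_j/S_j=2/(j+2)$, step 4
gives the first equality below (it is trivial for $j=0$), and we
define $\mu\ge0$ by the second:
\[
S_j\lambda^j=S_{j-1}\hat\lambda^{j-1}+\alpha_jz^j,\qquad
S_j\mu=S_{j-1}\hat\lambda^{j-1}+\alpha_jz^{j+1}.
\]
The function $\Lag(\bar u^j,\cdot)-\Ld\|\cdot-\lambda^j\|^2$ equals a
constant minus $\Ld$ times the squared distance to
$\lambda^j+\frac1{2\Ld}h(\bar u^j)$, so $\hat\lambda^j$ maximizes it
over $\R^p_+$. Applying Lemma~\ref{lem_mid} at $\hat\lambda^j$ and
comparing with $\mu$, we get
\begin{align*}
S_j\big(d(\hat\lambda^j)+\ei\big)
&\ge S_j\Lag(\bar u^j,\mu)-S_j\Ld\|\mu-\lambda^j\|^2\\
&=S_{j-1}\Lag(\bar u^j,\hat\lambda^{j-1})+\alpha_j\Lag(\bar u^j,z^{j+1})
-\frac{\Ld\alpha_j^2}{S_j}\|z^{j+1}-z^j\|^2\\
&\ge S_{j-1}d(\hat\lambda^{j-1})+\alpha_j\Lag(\bar u^j,z^{j+1})
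-\frac12\|z^{j+1}-z^j\|^2.
\end{align*}
Here we used that $\Lag(\bar u^j,\cdot)$ is affine and at least $d$,
and that $\Ld\alpha_j^2/S_j=\frac{j+1}{2(j+2)}\le\frac12$. Sum over
$j=0,\dots,k$. The dual values telescope and
$\sum_{j=0}^kS_j=\frac{k+3}{3}S_k$, so \eqref{key} holds with
$\hat\lambda=\hat\lambda^k$ and $\eta=\frac{k+3}{3}\ei$.
Lemma~\ref{lem_drift} now gives the theorem, because
$\frac{k+3}{3}\le\frac{k+2}{2}$ implies
$2\eta/S_k\le8\Ld\ei/(k+1)$.
\end{proof}

This contains Theorems 2.8--2.10 of \cite{NecNed}. Those theorems have
$(k+1)^2$ in place of $(k+1)(k+2)$, the factor $k+1$ in place of
$(k+3)/3$, the factor $\Rd+\|\lambda^0\|$ in place of $\|\lambda^*\|$,
and
\[
\frac{16\Ld\Rd+8\Ld\|\lambda^0\|}{(k+1)^2}+4\sqrt{\frac{\Ld\ei}{k+1}}
\]
in place of $v(k,\ei)$. Each of these replacements can only weaken the
bounds.

Again the parameter choice of \cite{NecNed} follows by substitution.
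Let $\lambda^0=0$ and $0<\eo\le4\Ld\Rd^2$, put
$T=2\Rd\sqrt{\Ld/\eo}\ge1$, and take $k=\lfloor T\rfloor$ and
$\ei=\eo/T$. From $k+1\ge T$ and $k+3\le4T$ we obtain
\[
F^*-d(\hat\lambda^k)\le\frac73\eo,\qquad
\|[h(\hat u^k)]_+\|\le\frac{6\eo}{\Rd},\qquad
-6\eo\le F(\hat u^k)-F^*\le\frac43\eo.
\]

\begin{remark}
The following identity, which we did not use, explains why the drift
can replace an estimate sequence. Under rule (b),
\[
\sum_{j=0}^k\alpha_jF(\bar u^j)+\frac12\|z^{k+1}\|^2-\frac12\|\lambda^0\|^2
=\max_{\lambda\ge0}\Big\{\sum_{j=0}^k\alpha_j\Lag(\bar u^j,\lambda)
-\frac12\|\lambda-\lambda^0\|^2\Big\},
\]
because $\max_{\lambda\ge0}\{\langle\lambda,y\rangle-\frac12\|\lambda\|^2\}
=\frac12\|[y]_+\|^2$. The right side is the optimal value of Nesterov's
estimate function. Thus \eqref{drift} and \eqref{key} also reprove the
inequality that \cite[Lemma~2.7]{NecNed} imports from \cite{DevGli}.
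\end{remark}

\section{Conclusions}

We have derived the six rate theorems of Necoara and Nedelcu from two
elementary lemmas. The first controls the inner error by a midpoint
comparison and is the only place where strong convexity and Lipschitz
continuity are used. The second converts inequality \eqref{key} into
the dual, feasibility and primal estimates. The two algorithms differ
only in how \eqref{key} is checked: the dual values are averaged for
the gradient method, and they telescope for the fast gradient method.

\begin{thebibliography}{99}

\bibitem{CheDvu} A.~Chernov, P.~Dvurechensky and A.~Gasnikov,
\emph{Fast primal-dual gradient method for strongly convex
minimization problems with linear constraints}, arXiv:1605.02970, 2016.

\bibitem{DevGli} O.~Devolder, F.~Glineur and Yu.~Nesterov,
\emph{First-order methods of smooth convex optimization with inexact
oracle}, Math. Program., 146 (2014), pp.~37--75; CORE Discussion Paper
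2011/2.

\bibitem{Gla} E.~Gladin, \emph{Dimension-adaptive accuracy
certificates for convex optimization}, arXiv:2610.11448, 2026.

\bibitem{NecNed} I.~Necoara and V.~Nedelcu, \emph{Rate analysis of
inexact dual first order methods: Application to distributed MPC for
network systems}, arXiv:1302.3129, 2013.

\bibitem{NecPat} I.~Necoara and A.~Patrascu, \emph{Iteration
complexity analysis of dual first order methods for conic convex
programming}, arXiv:1409.1462, 2014.

\bibitem{NecPatGli} I.~Necoara, A.~Patrascu and F.~Glineur,
\emph{Complexity of first order inexact Lagrangian and penalty methods
for conic convex programming}, arXiv:1506.05320, 2015.

\bibitem{NecPatNed} I.~Necoara, A.~Patrascu and A.~Nedi\'c,
\emph{Complexity certifications of first order inexact Lagrangian
methods for general convex programming}, arXiv:1506.05328, 2015.

\bibitem{NecSuy} I.~Necoara and J.~A.~K.~Suykens, \emph{Application of
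a smoothing technique to decomposition in convex optimization}, IEEE
Trans. Automat. Control, 53 (2008), pp.~2674--2679.

\bibitem{NedOzd} A.~Nedi\'c and A.~Ozdaglar, \emph{Approximate primal
solutions and rate analysis for dual subgradient methods}, SIAM J.
Optim., 19 (2009), pp.~1757--1780.

\bibitem{Nes} Yu.~Nesterov, \emph{Smooth minimization of non-smooth
functions}, Math. Program., 103 (2005), pp.~127--152.

\bibitem{TraNec} Q.~Tran Dinh, I.~Necoara and M.~Diehl, \emph{Fast
inexact decomposition algorithms for large-scale separable convex
optimization}, arXiv:1212.4275, 2012.

\bibitem{Tse} P.~Tseng, \emph{On accelerated proximal gradient methods
for convex-concave optimization}, manuscript, 2008.

\bibitem{YuNee} H.~Yu and M.~J.~Neely, \emph{On the convergence time
of dual subgradient methods for strongly convex programs},
arXiv:1503.06235, 2015.

\end{thebibliography}

\end{document}
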